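\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Martingale Maximal Inequalities for Selection Rules\\ with a Given Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large the expectation of a zero mean martingale can be at a random time that has a given distribution and need not be a stopping time. If $\E[Z_t^2]\le t$ and the time has a continuous distribution function $F$, the supremum is $\int_0^\infty\sqrt{w}$, where $w$ is the derivative of the least concave majorant of $F^2$. For finitely many indices and arbitrary variance bounds, we give an explicit bound that is within a factor $\sqrt2$ of the optimum, and exact when the variance bounds are equal. When only the last of finitely many terms is constrained, we also find the best constants under an exponential moment and, for martingales of arbitrary mean, under a $p$-th moment with $p\ge2$. They are functionals of the cumulative hazard of the index. The $p$-th moment formula fails in general for each $1<p<2$.
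\end{abstract}

\section{Introduction}

Let $Z_1,\ldots,Z_n$ be a martingale for a filtration $\cF_1\subset\cdots\subset\cF_n$, with mean zero unless we say otherwise. Let $T\in\{1,\ldots,n\}$ be any random variable on the same probability space. If $T$ is a stopping time, then $\E[Z_T]=0$. Two classical results limit what can be gained by choosing $T$ after seeing the whole path.

\begin{lemma}[Dubins and Schwarz \cite{DS}]\label{lem.ds}
If $\E[Z_n^2]\le\sigma^2$, then $\E[\max_i Z_i]\le\sigma$.
\end{lemma}

The second result concerns the random variable $A=\sum_{i=1}^n\Prob(T=i\mid\cF_i)$. It is relevant because of the standard identity
\begin{align}\label{eq.dual}
\E[Z_T]=\sum_{i=1}^n\E[Z_i\,\Prob(T=i\mid\cF_i)]=\E[Z_nA],
\end{align}
which holds for martingales of any mean. We write $\cE$ for an exponential random variable of mean one.

\begin{lemma}[Pemantle \cite{Pem}]\label{lem.pem}
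$\E[\phi(A)]\le\E[\phi(\cE)]$ for every continuous convex function $\phi$ on $[0,\infty)$.
\end{lemma}

Neither bound depends on the distribution of $T$. For random variables with arbitrary dependence, Russo and Zou \cite{RZ} and Jiao, Han and Weissman \cite{JHW1} showed that the Shannon entropy $H(T)$ can replace $\ln n$ in the maximal inequality under exponential moments. Jiao, Han and Weissman \cite{JHW2} then treated Orlicz norms. For second moments their bound reads as follows.

\begin{lemma}[\cite{JHW2}]\label{lem.jhw}
For any zero mean random variables with $\E[Z_i^2]\le\sigma^2$, $1\le i\le n$,
\begin{align}
|\E[Z_T]|\le\sigma\sqrt n\,H(T;2),\qquad H(T;2)^2=1-\sum_{i=1}^n\Prob(T=i)^2 .
\end{align}
\end{lemma}

This bound vanishes for deterministic $T$, but on martingales it can be worse than Lemma~\ref{lem.ds} by a factor of order $\sqrt n$. It also does not use the fact that early terms of a martingale may have much smaller variance than late ones. This leads to our question: \emph{which functional of the distribution of $T$ gives the largest possible value of $\E[Z_T]$ for a martingale?}

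Martingales at non-stopping times have been studied from other directions. Barlow, Jacka and Yor \cite{BJY} prove moment inequalities at arbitrary random times, and Holroyd, Peres and Steif \cite{HPS} give moment conditions for the integrability of i.i.d.\ sums at such times. Nikeghbali \cite{Nik} and Balsubramani \cite{Bal} describe the failure of optional stopping for a given time in a given filtration, in terms of their joint structure. Ob{\l}\'oj, Spoida and Touzi \cite{OST} bound the maximum using intermediate marginals of the martingale. For independent $Z_i$, Viakhirev, Borodin and Mkrtchian \cite{VBM} find the best bound on the expected maximum given the total variance. To our knowledge, the extremal problem with a prescribed distribution of $T$ has not been considered for martingales.

Our answer has three parts.
\begin{enumerate}
\item Under arbitrary bounds $\E[Z_i^2]\le v_i$, we define an explicit functional $K(T;v)$ and show that the largest bias lies between $K/\sqrt2$ and $K$. For $v_i=\sigma^2$ the largest bias is exactly
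\begin{align}
K=\sigma\left(1-\sum_{i=1}^n\frac{\Prob(T=i)^2}{\Prob(T\ge i)}\right)^{1/2}\le\sigma H(T;2).
\end{align}
This strengthens Lemma~\ref{lem.ds}, and removes the factor $\sqrt n$ from Lemma~\ref{lem.jhw} for martingales.
\item In continuous time, with $\E[Z_t^2]\le t$ and $T$ having a continuous distribution function $F$, the supremum of the bias is exactly $\int_0^\infty\sqrt{w}$, where $w$ is the derivative of the least concave majorant of $F^2$. It is finite if and only if $\int_0^\infty\sqrt{\Prob(T>s^2)}\,ds<\infty$.
\item If $\phi''>0$ and $1/\phi''$ is concave, the variable $\cE$ in Lemma~\ref{lem.pem} can be replaced by the cumulative hazard of $T$, and this is optimal for every distribution on $\{1,\ldots,n\}$. We deduce the best constants under an exponential moment of $Z_n$ and, for martingales of arbitrary mean, under a $p$-th moment with $p\ge2$. The restriction $p\ge 2$ is necessary.
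\end{enumerate}

Section~\ref{sec.prelim} defines the functionals, and Section~\ref{sec.main} states, proves and discusses the results. Appendix~\ref{sec.aux} contains two analytic lemmas. Appendix~\ref{sec.classical} gives short proofs of Lemmas~\ref{lem.ds} and~\ref{lem.pem}.

\section{Preliminaries}\label{sec.prelim}

We set $Z_0=0$, take $\cF_0$ to be trivial, and read $0/0$ as $0$. Write
\begin{align}
\pi_i=\Prob(T=i),\quad F_i=\sum_{j\le i}\pi_j,\quad h_i=\frac{\pi_i}{\sum_{j\ge i}\pi_j},\quad \Lambda_i=\sum_{j\le i}h_j .
\end{align}
We call $\Lambda_T$ the cumulative hazard of $T$. In the filtration $\cF_i=\sigma(\min\{T,i\})$ we have $\Prob(T=i\mid\cF_i)=h_i\one\{T\ge i\}$, so $A=\Lambda_T$. In particular $\E[\Lambda_T]=1$, and Lemma~\ref{lem.pem} applies to $\Lambda_T$.

For $0\le i\le n$ put
\begin{align}\label{eq.Gamma}
\Gamma_i=1-F_i^2-\sum_{j>i}\pi_jh_j=\sum_{j>i}\pi_jF_{j-1}(2-h_j).
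\end{align}
The two expressions agree because $F_j^2-F_{j-1}^2=\pi_j(2F_{j-1}+\pi_j)$ and $\pi_j-h_j=-h_jF_{j-1}$. Thus $1\ge\Gamma_0\ge\cdots\ge\Gamma_n=0$.

Let $G:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous with $G(\infty)=0$, and let $\check G$ be its greatest convex minorant. We define
\begin{align}
J(G)=\int_0^\infty\sqrt{-\check G'(x)}\,dx\in[0,\infty].
\end{align}
Call a function $y$ on $[0,\infty)$ a \emph{profile} if it is nonnegative, nonincreasing and absolutely continuous. Lemma~\ref{lem.minorant} shows that $\check G$ is a profile and that
\begin{align}\label{eq.var}
J(G)=\max\left\{\int_0^\infty\sqrt{-y'}:\ y\text{ is a profile},\ y\le G\right\}.
\end{align}

Since $\E[Z_i^2]$ is nondecreasing, it is enough to consider variance bounds $0=v_0\le v_1\le\cdots\le v_n$. For these we set
\begin{align}\label{eq.K}
K(T;v)=J(G),\qquad G(x)=\min\{\Gamma_i:v_i\le x\}.
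\end{align}
A profile lies below this $G$ exactly when $y(v_i)\le\Gamma_i$ for $0\le i\le n$. To compute $K$, one takes the lower convex hull of the points $(v_i,\Gamma_i)$ and adds up $\sqrt{\text{width}\times\text{height}}$ over its edges.

Finally, let $\mathcal C$ be the class of continuous functions $\phi$ on $[0,\infty)$ that are twice continuously differentiable on $(0,\infty)$, with $\phi''>0$ and $1/\phi''$ concave there. This condition is familiar from the work of Lata{\l}a and Oleszkiewicz \cite{LO}. The class contains $x\ln x$, and $x^q$ for $1<q\le2$.

\section{Main results}\label{sec.main}

Let $B(\pi;v)$ be the supremum of $|\E[Z_T]|$ over all filtered probability spaces, all zero mean martingales with $\E[Z_i^2]\le v_i$ for $1\le i\le n$, and all $T$ with distribution $\pi$.

\begin{theorem}\label{thm.finite}
Let $K=K(T;v)$. Then $B(\pi;v)\le K$. Moreover:
\begin{enumerate}
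\item[(a)] If $v_1=\cdots=v_n=\sigma^2>0$, then $B(\pi;v)=K=\sigma\sqrt{\Gamma_0}$, and the supremum is attained.
\item[(b)] $B(\pi;v)\ge K/\sqrt2$, even if the martingale is required to have independent increments.
\item[(c)] If $\delta=\max_i\pi_i$, then $B(\pi;v)\ge K-2\sqrt{v_n}\,(\delta\ln(e/\delta))^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bound.} Put $Y_0=0$ and, for $1\le i\le n$,
\begin{align}\label{eq.XY}
X_i=\Prob(T<i\mid\cF_i),\quad Y_i=\Prob(T\le i\mid\cF_i),\quad \alpha_i=Y_i-X_i,\quad \xi_i=Y_{i-1}-X_i .
\end{align}
Since $\E[X_i\mid\cF_{i-1}]=Y_{i-1}$, the $\xi_i$ are martingale differences, and $g_i:=\E[\xi_i^2]=\E[X_i^2]-\E[Y_{i-1}^2]$. With $d_i=Z_i-Z_{i-1}$,
\begin{align}\label{eq.bias}
\E[Z_T]=\sum_{i=1}^n\E[d_i\one\{T\ge i\}]=\sum_{i=1}^n\E[d_i(1-X_i)]=\sum_{i=1}^n\E[d_i\xi_i].
\end{align}
Telescoping and $Y_n=1$ give
\begin{align}\label{eq.tau}
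\tau_i:=\sum_{j>i}g_j=1-\E[Y_i^2]-\sum_{j>i}\E[Y_j^2-X_j^2],\qquad 0\le i\le n.
\end{align}
Since $0\le\alpha_j\le1-X_j$, we have $Y_j^2-X_j^2=\alpha_j^2+2\alpha_jX_j\ge\alpha_j^2/(1-X_j)$. By the Cauchy--Schwarz inequality,
\begin{align}
\E[Y_j^2-X_j^2]\ge\frac{(\E[\alpha_j])^2}{\E[1-X_j]}=\pi_jh_j .
\end{align}
Also $\E[Y_i^2]\ge F_i^2$. Hence $\tau_i\le\Gamma_i$ for all $i$.

Let $x_i=\E[Z_i^2]$. Let $y$ be the profile that vanishes on $[x_n,\infty)$ and decreases linearly by $g_i$ on each nondegenerate interval $[x_{i-1},x_i]$. Then $y(v_i)\le y(x_i)\le\tau_i\le\Gamma_i$. By \eqref{eq.bias} and \eqref{eq.var},
\begin{align}
|\E[Z_T]|\le\sum_{i=1}^n\sqrt{(x_i-x_{i-1})g_i}=\int_0^\infty\sqrt{-y'}\le K .
\end{align}

\emph{Step 2: from a profile to a martingale.} Fix a filtration and an index $T$, and hence the numbers $\tau_i$. We claim that for every profile $y$ with $y(v_i)\le\tau_i$, $0\le i\le n$, there is a zero mean martingale with
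\begin{align}\label{eq.converse}
\E[Z_i^2]\le v_i\quad(1\le i\le n),\qquad \E[Z_T]\ge\int_0^\infty\sqrt{-y'} .
\end{align}
Let $x_i=\min\{x\ge0:y(x)\le\tau_i\}$. Then $0=x_0\le\cdots\le x_n$, $x_i\le v_i$, and $y=0$ on $[x_n,\infty)$. If $x_i=x_{i-1}$, set $d_i=0$. Otherwise $g_i>0$, $y(x_i)=\tau_i$ and $y(x_{i-1})-y(x_i)\le g_i$, and we set $d_i=\xi_i\sqrt{(x_i-x_{i-1})/g_i}$. The resulting martingale has $\E[Z_i^2]=x_i$, and
\begin{align}
\E[d_i\xi_i]=\sqrt{(x_i-x_{i-1})g_i}\ge\int_{x_{i-1}}^{x_i}\sqrt{-y'} .
\end{align}
Summing over $i$ proves the claim.

\emph{Step 3: a family of selection rules.} We may assume that all $\pi_i$ are positive. Indeed, an index with $\pi_i=0$ has $\Gamma_i=\Gamma_{i-1}$, so it can be deleted without changing $K$, and restored afterwards by setting $Z_i=Z_{i-1}$.

Split $\{1,\ldots,n\}$ into consecutive blocks $I_1,\ldots,I_m$, and let $b_k=F_{\max I_k}$. Let $U_1,\ldots,U_m$ be independent, with $U_k$ uniform on $(0,b_k]$. Call $i\in I_k$ \emph{marked} if $F_{i-1}<U_k\le F_i$. Each block has at most one marked index, and the first block always has one. Let $T$ be the largest marked index.

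The event $N_k$ that no index in a block after $I_k$ is marked is independent of $U_1,\ldots,U_k$ and has probability $\prod_{l>k}b_{l-1}/b_l=b_k$. So $\Prob(T=i)=(\pi_i/b_k)b_k=\pi_i$ for $i\in I_k$.

For $i\in I_k$ let $C_i=\{U_k\le F_{i-1}\}$, and let $\cF_i=\sigma(C_1,\ldots,C_i)$. We have $\{T<i\}=C_i\cap N_k$ and $\{T\le i\}=\{U_k\le F_i\}\cap N_k$. On $C_i^c$, the conditional distribution of $U_k$ given $\cF_i$ is uniform on $(F_{i-1},b_k]$. Therefore
\begin{align}
X_i=b_k\one_{C_i},\qquad Y_i=b_k\one_{C_i}+\frac{b_k\pi_i}{b_k-F_{i-1}}\one_{C_i^c}\le b_k,
\end{align}
and it follows that
\begin{align}\label{eq.block}
\E[Y_i^2]\le b_kF_i,\qquad \E[Y_i^2-X_i^2]=\frac{b_k\pi_i^2}{b_k-F_{i-1}} .
\end{align}

\emph{Step 4: choice of the blocks.} Let $G$ be as in \eqref{eq.K}.

For (a), $\check G(x)=\Gamma_0(1-x/\sigma^2)_+$, so $K=\sigma\sqrt{\Gamma_0}$. Take a single block. Then \eqref{eq.tau} and \eqref{eq.block} give $\tau_0=\Gamma_0$, and Step 2 applies with $y=\check G$.

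For (b), take singleton blocks. Then $Y_i=F_i$, the variables $\xi_i=F_{i-1}-F_i\one_{C_i}$ are independent, and $g_i=\pi_iF_{i-1}$. By \eqref{eq.Gamma}, $\tau_i\ge\Gamma_i/2$. Step 2 applies with $y=\check G/2$ and produces independent increments.

For (c), let $L=\delta\ln(e/\delta)\le1$ and $M=\lceil L^{-1/2}\rceil$. Take as blocks the nonempty sets among $\{i:(l-1)/M<F_i\le l/M\}$, $1\le l\le M$. Then $\E[Y_i^2]\le F_i^2+1/M$. Since $\pi_j$ is the length of the interval $[b_k-F_j,b_k-F_{j-1}]$,
\begin{align}
\sum_{j\in I_k}\frac{b_k\pi_j^2}{b_k-F_{j-1}}\le\sum_{j\in I_k}\pi_j\min\left\{1,\frac{\delta}{b_k-F_{j-1}}\right\}\le\int_0^1\min\{1,\delta/s\}\,ds=L .
\end{align}
As $1/M+ML\le3\sqrt L$, equation \eqref{eq.tau} yields
\begin{align}\label{eq.fine}
\tau_i\ge(1-F_i^2-\epsilon)_+\quad(0\le i\le n),\qquad \epsilon=3\sqrt L .
\end{align}
So Step 2 applies with $y=(\check G-\epsilon)_+$. By the Cauchy--Schwarz inequality, the set $\{x\le v_n:\check G(x)\le\epsilon\}$ contributes at most $\sqrt{v_n\epsilon}$ to the integral defining $K$. This proves (c).
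\end{proof}

For distributions without atoms the gap between the two bounds closes, and the time may be unbounded.

\begin{theorem}\label{thm.cont}
Let $F$ be the distribution function of a probability measure on $[0,\infty)$.
\begin{enumerate}
\item[(a)] $J(1-F^2)<\infty$ if and only if $\int_0^\infty\sqrt{1-F(s^2)}\,ds<\infty$.
\item[(b)] Suppose that these quantities are finite. If $(Z_t)_{t\ge0}$ is a right-continuous martingale with $\E[Z_t^2]\le t$ for all $t$, and $T$ has distribution function $F$, then $Z_T$ is integrable and
\begin{align}
|\E[Z_T]|\le J(1-F^2).
\end{align}
\item[(c)] Suppose that the measure has no atoms. Then the supremum of $\E[Z_T]$, over all bounded right-continuous martingales with $\E[Z_t^2]\le t$ and all $T$ with distribution function $F$, equals $J(1-F^2)$, whether finite or not.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G=1-F^2$ and $S=\sum_{k\ge0}2^{k/2}\sqrt{G(2^k)}$.

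(a) Since $1-F\le G\le2(1-F)$, the integral in (a) is finite exactly when $S$ is. The Cauchy--Schwarz inequality on $[0,1]$ and on each $[2^k,2^{k+1}]$ gives $J(G)\le1+S$.

Conversely, let $y$ equal $G(1)$ on $[0,1/2]$ and interpolate linearly between the values $y(2^{k-1})=G(2^k)$, $k\ge0$. This is a profile below $G$. With $\Delta_k=G(2^k)-G(2^{k+1})$, we get from \eqref{eq.var} that $J(G)\ge\sum_k2^{(k-1)/2}\sqrt{\Delta_k}$. Hence
\begin{align}
S\le\sum_{k\ge0}2^{k/2}\sum_{j\ge k}\sqrt{\Delta_j}\le\frac{1}{1-2^{-1/2}}\sum_{j\ge0}2^{j/2}\sqrt{\Delta_j}\le5J(G).
\end{align}

(b) Let $Z_t^*=\sup_{s\le t}|Z_s|$. Then
\begin{align}
Z^*_{T+1}\le Z_2^*+\sum_{k\ge0}Z^*_{2^{k+2}}\one\{T>2^k\}.
\end{align}
Doob's inequality $\norm{Z_t^*}_2\le2\sqrt t$ shows that $\E[Z^*_{T+1}]\le2\sqrt2+4S<\infty$.

Let $T_m=\min\{m,\,2^{-m}\max\{1,\lceil2^mT\rceil\}\}$. We apply Theorem~\ref{thm.finite} to $T_m$ on the grid $t_i=i2^{-m}$, $1\le i\le m2^m$, with $v_i=t_i$. Since $\Prob(T_m\le t_i)\ge F(t_i)$, we obtain $|\E[Z_{T_m}]|\le\int\sqrt{-y'}$ for a profile $y\le1$ with $y(t_i)\le G(t_i)$ and $y(m)=0$. The profile $x\mapsto y(x+2^{-m})$ then lies below $G$, so
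\begin{align}
|\E[Z_{T_m}]|\le2^{-m/2}+J(G).
\end{align}
Now $|Z_{T_m}|\le Z^*_{T+1}$, and $Z_{T_m}\to Z_T$ by right-continuity. Dominated convergence gives (b).

(c) Choose $0=t_0<t_1<\cdots<t_{n-1}$ with $F(t_i)=i/n$, and put $t_n=\infty$. Take $\pi$ uniform on $\{1,\ldots,n\}$ and $v_i=t_{i-1}$ for $i\ge1$. Let $T'$ and the filtration be those of the proof of Theorem~\ref{thm.finite}(c). They satisfy \eqref{eq.fine} with $\epsilon=\epsilon_n\to0$.

Since $G(v_i)\le1-(i/n)^2+2/n$, the profile $y_n=(\check G-\epsilon_n-2/n)_+$ satisfies $y_n(v_i)\le\tau_i$. Let $Z'_1,\ldots,Z'_n$ be the martingale given by \eqref{eq.converse}; it takes finitely many values. For $t\in[t_{i-1},t_i)$, put $Z_t=Z'_i$ and use the $\sigma$-field $\cF_i$. Then $\E[Z_t^2]\le t$.

Using independent randomness, draw $T$ from $F$ conditioned on $[t_{T'-1},t_{T'})$. Then $T$ has distribution function $F$, and
\begin{align}
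\E[Z_T]=\E[Z'_{T'}]\ge\int_{\{\check G>\epsilon_n+2/n\}}\sqrt{-\check G'}\ \longrightarrow\ J(G).
\end{align}
Together with (b), this proves (c).
\end{proof}

We turn to other moment conditions on the last term of a finite martingale. For a time with a density, the continuous time version of Lemma~\ref{lem.pem} is an equality in the filtration generated by the time itself \cite{Pem}. The next theorem shows that, for $\phi\in\mathcal C$, this filtration is also extremal for each distribution on $\{1,\ldots,n\}$. This is not true for all convex $\phi$.

\begin{theorem}\label{thm.hazard}
For every filtration, every $T\in\{1,\ldots,n\}$ and every $\phi\in\mathcal C$,
\begin{align}\label{eq.hazard}
\E[\phi(A)]\le\E[\phi(\Lambda_T)],
\end{align}
with equality when $\cF_i=\sigma(\min\{T,i\})$. For each $q>2$, inequality \eqref{eq.hazard} with $\phi(x)=x^q$ fails for some $n$, some $T$ and some filtration.
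\end{theorem}

\begin{proof}
The definitions of $h_i$ and $\Lambda_i$ make sense for any finite nonnegative vector $\rho$ in place of $\pi$, and they are invariant under scaling of $\rho$. For $a\ge0$ let
\begin{align}\label{eq.Phi}
\Phi(a,\rho)=\sum_j\rho_j\,\phi(a+\Lambda_j(\rho)).
\end{align}
By Lemma~\ref{lem.concave}, $\Phi(a,\cdot)$ is concave. Keep the notation \eqref{eq.XY}, and set
\begin{align}
A_i=\sum_{j\le i}\alpha_j,\qquad \rho^i=(\Prob(T=j\mid\cF_i))_{j>i},\qquad Q_i=Y_i\phi(A_i)+\Phi(A_i,\rho^i).
\end{align}
Then $Q_0=\E[\phi(\Lambda_T)]$ and $Q_n=\phi(A)$. It suffices to show that $Q$ is a supermartingale.

Fix $i\ge1$. Write $a=A_{i-1}$, $\alpha=\alpha_i$, $z=1-X_i$ and $h=\alpha/z\ge\alpha$. The vector $\tilde\rho=(\alpha,\rho^i)$ has total mass $z$, so
\begin{align}
\Phi(a,\tilde\rho)=\alpha\phi(a+h)+\Phi(a+h,\rho^i).
\end{align}
A convex function has nondecreasing increments, and $\rho^i$ has mass $z-\alpha$. Hence
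\begin{align}
\Phi(a+h,\rho^i)-\Phi(a+\alpha,\rho^i)\ge(z-\alpha)\big(\phi(a+h)-\phi(a+\alpha)\big).
\end{align}
Combining these with $Y_i=1-z+\alpha$ and $zh=\alpha$, we find
\begin{align}
X_i\phi(a)+\Phi(a,\tilde\rho)-Q_i\ge(1-z)\phi(a)+z\phi(a+h)-\phi(a+zh)\ge0 .
\end{align}
Given $\cF_{i-1}$, the number $a$ is fixed, $X_i$ has mean $Y_{i-1}$, and $\tilde\rho$ has mean $\rho^{i-1}$. Jensen's inequality now gives $\E[Q_i\mid\cF_{i-1}]\le Q_{i-1}$. This proves \eqref{eq.hazard}. The equality case was noted in Section~\ref{sec.prelim}.

Now let $\phi(x)=x^q$ with $q>2$. For $0<u\le1$ and $s=-\ln u$, define
\begin{align}
f(u)=\int_0^s\phi(x)e^{-x}\,dx+u\,\phi(s+1).
\end{align}
Then $f(0+)=\E[\phi(\cE)]$ and $f(1)=\phi(1)$. Since $\phi''$ is strictly increasing,
\begin{align}
uf''(u)=\phi''(s+1)-\phi'(s+1)+\phi'(s)>0 .
\end{align}
Let $T=n$ with probability $1/2$, and otherwise let $T$ be uniform on $\{1,\ldots,n-1\}$. Let $\cF_i$ be generated by $\min\{T,i\}$ and the event $\{T=n\}$. Then $A=1$ on $\{T=n\}$, and $A=\sum_{j\le T}1/(n-j)$ elsewhere.

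As $n\to\infty$, $A$ converges in distribution to the equal mixture of $1$ and $\cE$. Meanwhile $\Lambda_T$ converges in distribution to the variable that equals $\cE$ if $\cE<\ln2$ and $1+\ln2$ otherwise. Lemma~\ref{lem.pem} bounds all moments uniformly in $n$, so
\begin{align}
\lim_n\E[\phi(A)]=\frac{f(0+)+f(1)}2>f(1/2)=\lim_n\E[\phi(\Lambda_T)].
\end{align}
Thus \eqref{eq.hazard} fails for large $n$.
\end{proof}

\begin{corollary}\label{cor}
Let $Z_1,\ldots,Z_n$ be a martingale of arbitrary mean, let $2\le p<\infty$, and let $1/p+1/q=1$. Then
\begin{align}
\E|Z_T|&\le\norm{\Lambda_T}_q\norm{Z_n}_p,\label{eq.Lp}\\
\E[Z_T]&\le\E[\Lambda_T\ln\Lambda_T]+\ln\E[e^{Z_n}].\label{eq.exp}
\end{align}
For every distribution of $T$, equality holds in \eqref{eq.Lp} for some positive martingale, and in \eqref{eq.exp} for some zero mean martingale. For each $1<p<2$, inequality \eqref{eq.Lp} is false in general.
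\end{corollary}

\begin{proof}
Since $|Z_i|\le\E[|Z_n|\mid\cF_i]$, the computation in \eqref{eq.dual} gives $\E|Z_T|\le\E[|Z_n|A]\le\norm{Z_n}_p\norm{A}_q$. Since $A\ge0$ and $\E[A]=1$, the Donsker--Varadhan inequality gives $\E[Z_nA]\le\E[A\ln A]+\ln\E[e^{Z_n}]$. Apply Theorem~\ref{thm.hazard} to $x^q$ and to $x\ln x$.

For equality, take $\cF_i=\sigma(\min\{T,i\})$ and $Z_i=\E[Z_n\mid\cF_i]$, with $Z_n=\Lambda_T^{q-1}$ for \eqref{eq.Lp} and $Z_n=\ln\Lambda_T-\E[\ln\Lambda_T]$ for \eqref{eq.exp}. For $1<p<2$, take $Z_n=A^{q-1}$ in the counterexample of Theorem~\ref{thm.hazard}.
\end{proof}

\subsection{Discussions}

We first compare the new functionals with the earlier ones. Since $\pi_j\le h_j\le1$, the two expressions in \eqref{eq.Gamma} give
\begin{align}
\tfrac12H(T;2)^2=\sum_j\pi_jF_{j-1}\le\Gamma_0\le H(T;2)^2 .
\end{align}
So under $\E[Z_n^2]\le\sigma^2$, the quantity $\sigma H(T;2)$ is within a factor $\sqrt2$ of the largest martingale bias. The exact answer depends on the order of the probabilities $\pi_i$, which $H(T;2)$ ignores.

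If $\ln\E[e^{\lambda Z_n}]\le\psi(\lambda)$ for $0<\lambda<b$, then \eqref{eq.exp} applied to $\lambda Z$ gives
\begin{align}
\E[Z_T]\le\inf_{0<\lambda<b}\frac{\E[\Lambda_T\ln\Lambda_T]+\psi(\lambda)}{\lambda}.
\end{align}
This is the entropy bound of \cite{JHW1} with $\E[\Lambda_T\ln\Lambda_T]$ in place of $H(T)$. The new quantity is never larger. Indeed, $\Lambda_T=\sum_i\pi_i\one\{T\ge i\}/\Prob(T\ge i)$, so Jensen's inequality gives
\begin{align}
\E[\Lambda_T\ln\Lambda_T]\le\sum_i\pi_i\ln\frac1{\Prob(T\ge i)}\le H(T).
\end{align}
By Lemma~\ref{lem.pem} it is also at most $\E[\cE\ln\cE]\approx0.423$.

Theorem~\ref{thm.cont} can be stated in terms of an entropy too. Let $F$ have no atoms. The function $F^2$ is the distribution function of the larger of two independent copies of $T$. Its least concave majorant has a nonincreasing probability density $w$, and
\begin{align}
\sup\E[Z_T]=\int_0^\infty\sqrt w=\exp\left(\tfrac12H_{1/2}(w)\right),
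\end{align}
where $H_{1/2}$ is the R\'enyi entropy of order $1/2$. We give three examples.
\begin{enumerate}
\item If $T\le1$, the supremum equals the Dubins--Schwarz value $1$ exactly when $w=1$ on $(0,1)$. This happens if and only if $F(t)\le\sqrt t$ on $[0,1]$.
\item If $T$ is exponential with mean one, the majorant is linear up to the positive root $x_0$ of $e^x=1+2x$, and equals $F^2$ afterwards. The supremum is
\begin{align}
\sqrt{x_0}\,(1-e^{-x_0})+\int_{x_0}^\infty\sqrt{2e^{-x}(1-e^{-x})}\,dx\approx2.24 .
\end{align}
\item If $\Prob(T>t)=1/(t\ln^2t)$ for large $t$, then $\E[T]<\infty$ but the supremum is infinite. In contrast, for a Brownian motion $W$ the classical identity $\E[\sup_t(W_t-ct)]=1/(2c)$ gives $\E[W_T]\le\sqrt{2\E[T]}$ at every integrable random time.
\end{enumerate}

Two exact values are not determined here. For a fixed discrete distribution and unequal $v_i$, we know $B(\pi;v)$ only up to the gaps in Theorem~\ref{thm.finite}(b) and (c). For $1<p<2$, we have no formula for the best constant in \eqref{eq.Lp}.

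\appendix
\section{Auxiliary lemmas}\label{sec.aux}

The first lemma uses the level function argument of Halperin \cite{Hal}.

\begin{lemma}\label{lem.minorant}
Let $G:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous with $G(\infty)=0$. Then $\check G$ is a profile, and every profile $y\le G$ satisfies $\int_0^\infty\sqrt{-y'}\le J(G)$.
\end{lemma}

\begin{proof}
The function $\check G$ is convex and nonnegative and tends to zero, so it is nonincreasing. For $0\le c<G(0)$, right-continuity shows that $c(1-x/s)$ is a minorant of $G$ for small $s>0$. Hence $\check G(0+)=\check G(0)=G(0)$, and $\check G$ is absolutely continuous.

Suppose that $x>0$ and $\check G(x)<G(x)$. Since $G$ is lower semicontinuous, a constant separates the two functions on an interval around $x$. Replacing $\check G$ by its chord on that interval gives another convex minorant. So $\check G$ must be affine near $x$.

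Let $r=\sqrt{-\check G'}$, using right derivatives. This function is nonincreasing and tends to zero. Define
\begin{align}
x_\ell=\inf\{x>0:r(x)<1/\ell\}\quad(0<\ell<\infty),\qquad x_\infty=\inf\{x>0:r(x)=0\}.
\end{align}
Each of these points, when finite, either is $0$ or has no neighborhood on which $\check G$ is affine. So $\check G=G$ at each of them. In particular, if $x_\infty<\infty$, then $G$ and $y$ vanish on $[x_\infty,\infty)$. By Fubini's theorem,
\begin{align}
\int_0^{x_\infty}\frac{-y'}{r}=\int_0^\infty\!\int_{x_\ell}^{x_\infty}(-y')\,dx\,d\ell\le\int_0^\infty y(x_\ell)\,d\ell\le\int_0^\infty\check G(x_\ell)\,d\ell=\int_0^{x_\infty}\frac{r^2}{r}=J(G).
\end{align}
Integrating $\sqrt{-y'}\le\frac12(r-y'/r)$ over $(0,x_\infty)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem.concave}
Let $\phi\in\mathcal C$, $a\ge0$ and $m\ge1$. The function $\Phi(a,\cdot)$ defined in \eqref{eq.Phi} is concave on $[0,\infty)^m$.
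\end{lemma}

\begin{proof}
The function $\Phi$ is continuous, because $\Lambda_j(\rho)$ is bounded and is continuous wherever $\rho_j>0$. It is also positively homogeneous in $\rho$. So it suffices to prove concavity for $a>0$ on the set of probability vectors $\pi$ with positive entries.

We prove a stronger statement by induction on $m$. Along any straight line in $(a,\pi)$ within this set, with dots denoting derivatives along the line,
\begin{align}\label{eq.hess}
\ddot\Phi\le\big(\partial_a\Phi(a,\pi)-\phi'(a)\big)\,\dot a^2 .
\end{align}
The lemma is the case $\dot a=0$.

A positive concave function on $(0,\infty)$ is nondecreasing, so $\phi''$ is nonincreasing. For $m=1$ we have $\Phi=\phi(a+1)$, and \eqref{eq.hess} follows from $\phi''(a+1)\le\phi'(a+1)-\phi'(a)$.

For $m>1$, write $\pi=(h,(1-h)\rho)$ with $\rho$ a probability vector, and put $b=a+h$. Then
\begin{align}\label{eq.rec}
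\Phi(a,\pi)=h\phi(b)+(1-h)\Phi(b,\rho).
\end{align}
Let $\Lambda$ be the cumulative hazard of an index with distribution $\rho$, and define
\begin{align}
P=\phi''(b),\qquad D=\partial_a\Phi(b,\rho)-\phi'(b)=\E\int_0^\Lambda\phi''(b+s)\,ds,\qquad \theta=\frac PD-1 .
\end{align}
Since $\E[\Lambda]=1$, we have $0<D\le P$ and $\theta\ge0$.

Along the line, $h$, $b$ and $(1-h)\rho$ are affine, so $(1-h)\ddot\rho=2\dot h\dot\rho$. When we differentiate \eqref{eq.rec} twice, the terms containing the gradient in $\rho$ therefore cancel. The induction hypothesis bounds the Hessian of $\Phi$ at $(b,\rho)$ in the direction $(\dot b,\dot\rho)$ by $D\dot b^2$. Thus
\begin{align}
\ddot\Phi\le hP\dot b^2-2D\dot h\dot b+(1-h)D\dot b^2=D\left(h\theta(\dot a+\dot h)^2+\dot a^2-\dot h^2\right).
\end{align}
If $h\theta<1$, the maximum of the right side over $\dot h$ is $D\dot a^2/(1-h\theta)$. By \eqref{eq.rec}, $\partial_a\Phi(a,\pi)=\phi'(b)+(1-h)D$. It therefore remains to show that
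\begin{align}\label{eq.goal}
h\theta<1\qquad\text{and}\qquad\frac D{1-h\theta}\le(1-h)D+\phi'(b)-\phi'(a).
\end{align}

A supporting line of $1/\phi''$ at $b$ gives $\gamma\ge0$ such that $0<1/\phi''(b+s)\le(1+\gamma s)/P$ for all $s>-b$. In particular $\gamma h<1$, and
\begin{align}\label{eq.series}
\phi'(b)-\phi'(a)\ge\int_0^h\frac{P\,ds}{1-\gamma s}=P\sum_{k\ge1}\frac{\gamma^{k-1}h^k}k .
\end{align}
If $\theta=0$, the first term of the series proves \eqref{eq.goal}. So suppose $\theta>0$. Then $\gamma>0$, since $\gamma=0$ would give $D\ge P$.

Put $\eta=1-D/P\in(0,1)$ and $\mu=\E[(1+\gamma\cE)^{-1}]$. The supporting line, Lemma~\ref{lem.pem} and integration by parts give, in turn,
\begin{align}
\gamma(1-\eta)\ge\E[\ln(1+\gamma\Lambda)]\ge\E[\ln(1+\gamma\cE)]=\gamma\mu .
\end{align}
Hence $\mu\le1-\eta$. By Jensen's inequality, $\E[\ln(1+\gamma\cE)]\ge-\ln\mu$. Consequently
\begin{align}
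\gamma(1-\eta)\ge-\ln(1-\eta)=\sum_{k\ge1}\frac{\eta^k}{k}\ge\frac{\eta}{1-\eta/2}.
\end{align}
As $\theta=\eta/(1-\eta)$, this says that $\theta\le\gamma(1-\eta/2)$. In particular $h\theta<1$.

For $k\ge2$ we have $\max_{0\le u\le1}u(1-u)^{k-1}=\frac1k(1-\frac1k)^{k-1}\le\frac1{2k}$. Since $D\theta=P\eta$, taking $u=\eta/2$ gives
\begin{align}
D\theta^k\le P\gamma^{k-1}\eta(1-\eta/2)^{k-1}\le\frac{P\gamma^{k-1}}k .
\end{align}
Therefore
\begin{align}
\frac D{1-h\theta}=D+h(P-D)+\sum_{k\ge2}D\theta^kh^k\le(1-h)D+P\sum_{k\ge1}\frac{\gamma^{k-1}h^k}k .
\end{align}
Together with \eqref{eq.series}, this proves \eqref{eq.goal}.
\end{proof}

\section{Proofs of the classical inequalities}\label{sec.classical}

\subsection{Proof of Lemma~\ref{lem.ds}}
Let $T$ be an index at which the maximum is attained. By \eqref{eq.dual} and Lemma~\ref{lem.pem},
\begin{align}
\E[\max_iZ_i]=\E[Z_n(A-1)]\le\sigma\norm{A-1}_2\le\sigma\norm{\cE-1}_2=\sigma .
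\end{align}

\subsection{Proof of Lemma~\ref{lem.pem}}
Since $A\le n$, we may replace $\phi$ on $[n,\infty)$ by a supporting line at $n$. The function $V(a)=\E[\phi(a+\cE)]$ is then finite and convex, and $V'=V-\phi\ge\phi'$, where $\phi'$ is the right derivative.

Use the notation \eqref{eq.XY}, and put $A_i=\sum_{j\le i}\alpha_j$ and $Q_i=Y_i\phi(A_i)+(1-Y_i)V(A_i)$. The function $f=X_i\phi+(1-X_i)V$ is convex and satisfies $f'\le V'$. Hence
\begin{align}
Q_i=f(A_i)-\alpha_iV'(A_i)\le f(A_{i-1}).
\end{align}
The conditional expectation of the right side given $\cF_{i-1}$ is $Q_{i-1}$. So $\E[\phi(A)]=\E[Q_n]\le Q_0=\E[\phi(\cE)]$.

\end{document}
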